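\documentclass[12pt]{article}
\usepackage[width=170mm,top=25mm,bottom=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathscr{P}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Atomic Gradient Flows: A Dichotomy for Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

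\begin{document}
\maketitle

\begin{abstract}
\noindent \emph{Atomic Gradient Flows} (AGFs), introduced by Amend, Carioni and Zemas, decrease a convex functional on a Banach space by evolving the weights and positions of $n$ extremal points of the unit ball of the regularizer. Whether they approach a minimizer as $n$ grows was left open. We study this question in the worst case over the data, when the atoms form a closed connected manifold of strongly exposed points and the regularizer is linear on the cone they generate.\\
For the conic metric of particle gradient flows we prove a dichotomy, which is decided by the \emph{two-piece property} of Banchoff and Kuiper. If every half-space meets the manifold of atoms in a connected set, then from almost every initial datum the final error is $O(1/n)$, whatever the dimension, and it is zero once $n$ exceeds the number of measurements. Here we use either a Morse--Bott condition, which holds for all taut manifolds, or an arbitrarily small lower bound on the weights, at the price of an equally small error. If the two-piece property fails, then for every grid and every independent random initialization there is a uniformly smooth convex problem on which the error stays above a multiple of $(\log n)^{-3}$ forever.\\
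The second alternative holds whenever the atoms span an infinite-dimensional space. In particular, already for spike deconvolution on the circle, the number of particles needed is exponential in a power of the inverse accuracy.
\end{abstract}

\tableofcontents

\section{Introduction}

Many convex problems in imaging, inverse problems and machine learning are posed in spaces too large to be discretized, but have solutions made of few simple pieces. It is then tempting to optimize the pieces directly by gradient descent. This destroys convexity, and the hope is that using more pieces than necessary repairs the damage. In this paper we determine for which regularizers a moderate number of pieces is enough.

Consider the problem
\begin{equation}\label{eq:P}
\inf_{x\in\M} J(x)\,,\qquad J(x):=\F(Kx)+\RR(x)\,,
\end{equation}
where $\M$ is a dual Banach space, $K$ is linear, $\F$ is smooth and convex, and $\RR$ is convex and positively one-homogeneous. Representer theorems \cite{Boyer,BC} identify the pieces, or \emph{atoms}, as the extremal points of $B:=\{\RR\leq1\}$. Amend, Carioni and Zemas \cite{ACZ} fix a connected set $\B$ of atoms and define the \emph{Atomic Gradient Flow} (AGF) as the gradient flow of
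\[
J_n(\mathbf c,\mathbf u):=J\Big(\frac1n\sum_{j=1}^n (c^j)^2u^j\Big)\,,\qquad (c^j,u^j)\in\R_+\times\B\,.
\]
They prove that the flow is well posed and lifts to a Wasserstein gradient flow, and that $J_n$ $\Gamma$-converges to $J$. None of this controls the point at which the flow stops, and they leave open whether that point approaches a minimizer as $n\to\infty$.

Two special cases have been studied in depth, and the results look very different. For the total variation norm the atoms are Dirac masses. Chizat and Bach \cite{CB} showed, under regularity assumptions, that if the many-particle flow converges then its limit is optimal; see \cite{PPP} for a recent extension. This gives no bound on $n$. The quantitative results of Chizat \cite{Chi} require the positions to move slowly enough, in a way that depends on the problem. Other guarantees modify the dynamics by creating new particles \cite{WLLM,DGM}. For the trace norm, on the other hand, the atoms are rank-one matrices and one obtains the Burer--Monteiro method \cite{BM}. There a small number of atoms removes all spurious second-order critical points \cite{BVB}, and for some semidefinite programs all such points are known to be $O(1/n)$-optimal \cite{MMMO}. General results on overparametrized landscapes \cite{HV,LKB} do not say which of the two pictures applies to a given regularizer, nor whether the difference is real.

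We show that it is real, and that it is decided by a classical notion from submanifold geometry. A compact set has the \emph{two-piece property} (TPP) if its intersection with every closed half-space is connected \cite{Ban,Kui,CR}. Let $\B$ be a closed connected manifold, let the atoms move according to the conic metric of \cite{CB,Chi}, and write $\E$ for the limit of $J-\min J$ along the flow. Our main result, Theorem \ref{thm:main}, says that over a normalized class of smooth convex problems
\begin{equation}\label{eq:intro}
\begin{aligned}
\B\text{ has the TPP}&\quad\Longrightarrow\quad \E\leq \frac Cn &&\text{for every problem},\\
\B\text{ does not have the TPP}&\quad\Longrightarrow\quad \E\geq \frac{1}{C(\log n)^3} &&\text{for some problem}.
\end{aligned}
\end{equation}
The first line holds for almost every initial datum, so the atoms need not cover $\B$, and on the exact cone it improves to $\E=0$ when $n$ exceeds the number of measurements. The second line holds for every grid and, with high probability, for every independent random initialization. In particular, no manifold of atoms has a worst-case rate strictly between the two. For comparison, optimizing only the weights of $n$ atoms fixed on a grid gives the error $O(n^{-2/d})$ on the same problems, where $d=\dim\B$. Without the TPP, letting the atoms move can therefore be exponentially more expensive than keeping them still.

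Section \ref{sec:setting} contains the assumptions, and Section \ref{sec:flow} the definition of the flow and the precise statement. There we also explain the choice of metric. The product metric on $\R_+\times\B$ used in \cite{ACZ} freezes light atoms, and we prove that it suffers from the curse of dimensionality for every $\B$.

In Section \ref{sec:upper} we prove the first line of \eqref{eq:intro}. The TPP turns a lower bound on the Hessian at a single atom into a global bound on the dual certificate. This lets us extend the second-order arguments known for the Burer--Monteiro method, and the avoidance of strict saddles \cite{LSJR}, to all manifolds with the TPP. An additional difficulty is that atoms whose weights tend to zero are not known to converge.

Section \ref{sec:lower} contains the lower bound, which is the main part of the paper. That neurons can cluster early in training and then miss the optimum was observed in \cite{MBG} and proved in \cite{BF} for an example with ReLU activation and small initialization, where the lack of smoothness is essential. We need this effect for smooth data, weights of order one and an arbitrary manifold, and we obtain it from two facts. First, by a pursuit argument that uses extremality, any finite set of atoms can be gathered near any point by gradient flows of linear functions. Second, a \emph{convex} fidelity can make the AGF execute any prescribed sequence of such flows, with the total mass serving as a clock.

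We conclude in Section \ref{sec:examples} with examples. Matrix regularizers whose atoms form a flag or Stiefel manifold fall on the first side of \eqref{eq:intro}. Total variation, splines and higher-order symmetric tensors fall on the second. For the circle we also give an explicit least-squares example with three measurements.

\section{Setting and Preliminaries}\label{sec:setting}

As in \cite{ACZ}, $\M$ is the dual of a separable Banach space and $B=\{\RR\leq1\}$ is weak$^*$-compact. We fix a Hilbert space $H$, with norm $|\cdot|$, into which $\M$ embeds so that the embedding is weak$^*$-to-strong continuous on bounded sets. Such a space always exists, and its norm metrizes the weak$^*$-topology of $B$. For $V,x\in H$ we write $V(x):=\langle V,x\rangle$. We make the following assumptions on the set of atoms $\B\subset{\rm Ext}(B)$.

\begin{enumerate}[label=\textnormal{(B\arabic*)}]
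\item\label{B1} $\B$ is a compact, connected, real-analytic submanifold of $H$ without boundary, of finite dimension $d\geq1$.
\item\label{B2} There is $e\in H$ with $e(\cdot)\leq\RR$ on $\M$ and $e(u)=1$ for all $u\in\B$.
\item\label{B3} There is a bounded family $(\rho_u)_{u\in\B}\subset H$ with $\rho_u(u)=0$ and $\rho_u(v)\geq\frac12|v-u|^2$ for all $u,v\in\B$. We set $\Theta:=\sup_{u,v\in\B}\rho_u(v)$.
\end{enumerate}

Let $\K:=\R_+\cdot\overline{\rm conv}\,\B$. We call $M:=e(x)$ the \emph{mass} of $x\in\K$, and write $\K_R$ for the compact set of elements of $\K$ of mass at most $R$. By \ref{B2}, $\RR$ equals the mass on $\K$, so \ref{B2} is a linear form of the no loss of mass condition of \cite{ACZ}. A flow with atoms in $\B$ stays in $\K$, and we compare it with $\min_\K J$. Assumption \ref{B3} is a quantitative form of extremality. It holds whenever $\B$ lies on a sphere, since $\frac12|\cdot-u|^2$ is then affine on $\B$.

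We give $\B$ the Riemannian metric induced by $H$, with geodesic distance $d_\B$. If $P_u$ is the orthogonal projection onto $T_u\B$, the gradient of $V|_\B$ at $u$ is $P_uV$. In particular $P_ue=0$. We write $\Hess V(u)$ for the Hessian of $V|_\B$, and $\phi^V_t$ for the flow of $\dot u=-P_uV$.

\begin{defin}[\textit{Two-piece property}]
$\B$ has the \emph{two-piece property} (TPP) if the set $\{u\in\B: V(u)\leq a\}$ is connected or empty for all $V\in H$ and $a\in\R$.
\end{defin}

\begin{lem}\label{lem:tpp}
Assume \ref{B1}--\ref{B3}.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose that $\B$ has the TPP. If $P_uV=0$ and $\Hess V(u)\succeq -t\,{\rm Id}$ for some $t\geq0$, then $\min_\B V\geq V(u)-t\Theta$.
\item Suppose that $\B$ does not have the TPP. Then there are $V_*\in H$ and a connected component $U\neq\emptyset$ of an open sublevel set of $V_*|_\B$ such that
\begin{equation}\label{eq:trap}
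\max_\B|V_*|\leq\tfrac12\,,\qquad \min_\B V_*<0<\min_{\overline U}V_*\,,\qquad P_uV_*\neq0\ \text{ for } u\in\partial U\,.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \ref{B3}, $P_u\rho_u=0$ and $\Hess\rho_u(u)\succeq{\rm Id}$. For $t'>t$, the point $u$ is thus a strict local minimizer of $V+t'\rho_u$, and hence an isolated point of $\{V+t'\rho_u\leq V(u)\}\cap\B$. This set is connected, so it equals $\{u\}$. Therefore $V\geq V(u)-t'\rho_u$ on $\B$, and we let $t'\downarrow t$.

(ii) Let $\{V\leq a\}\cap\B=A_1\cup A_2$ with $A_1,A_2$ compact, disjoint and non-empty, where $A_1$ contains a global minimizer $v$ of $V|_\B$. Take a relatively open set $O\supset A_2$ with $\overline O\cap A_1=\emptyset$. Then $V>a$ on $\partial O$, so for small $s>0$ the function $V+s\rho_v$ attains its minimum over $\overline O$ at some $u_*\in O$. Its value at $u_*$ is strictly larger than at $v$. Adding a small positive multiple of $\rho_{u_*}$ preserves this inequality and makes $u_*$ a nondegenerate local minimizer. We then subtract a multiple of $e$ and rescale to obtain $V_*$, and let $U$ be a small sublevel component around $u_*$.
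\end{proof}

\begin{defin}[\textit{Normalized problems}]\label{def:class}
A \emph{problem with $m$ measurements} consists of a bounded linear map $K:H\to\R^m$ and a smooth convex function $\F:\R^m\to\R$ that is bounded from below. Its objective is $J(x):=\F(Kx)+e(x)$. It belongs to the class $\PP(\Lambda,R)$ if
\begin{enumerate}[label=\textnormal{(P\arabic*)}]
\item\label{P1} $J>\max_{\K_1}J$ on $\K\setminus\K_R$;
\item\label{P2} $\max_{u\in\B}|\langle\nabla J(x),u\rangle|\leq\Lambda$ and $\|\nabla^2J(x)\|\leq\Lambda$ for all $x\in\K_R$;
\item\label{P3} $\F$ is real-analytic on a neighborhood of $K(\K_R)$.
\end{enumerate}
\end{defin}

\begin{rem}\label{rem:trunc}
In the lower bounds we construct $J$ directly, as a smooth convex function of finitely many linear functionals that satisfies \ref{P1}--\ref{P3}. Including $e$ among these functionals, we can write $J-e=\F\circ K$ with $\F$ convex. To make $\F$ bounded from below, replace it by $\chi\circ\F$. Here $\chi$ is smooth, convex, non-decreasing and bounded from below, and $\chi(s)=s$ for $s\geq\min_{K(\K_R)}\F-1$. This does not change $J$ near $\K_R$ and can only increase it elsewhere.
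\end{rem}

\section{Formulation of the flow and the dichotomy}\label{sec:flow}

\subsection{The conic flow}

Let $\kappa\geq0$. To $(\mathbf c,\mathbf u)\in\R^n\times\B^n$ we associate the \emph{weights}, the \emph{sparse representation} and the \emph{potential}
\[
w^j:=(c^j)^2+\kappa\,,\qquad x:=\frac1n\sum_{j=1}^nw^ju^j\,,\qquad V:=\nabla J(x)\,,
\]
and we set $J_n(\mathbf c,\mathbf u):=J(x)$.

\begin{defin}[\textit{Conic AGF}]
The \emph{conic AGF} is the system
\begin{equation}\label{eq:flow}
\dot c^j=-2c^j\,V(u^j)\,,\qquad \dot u^j=-P_{u^j}V\,,\qquad j=1,\dots,n\,.
\end{equation}
It is the gradient flow of $J_n$ for the metric $\frac1n\sum_j\big(|dc^j|^2+w^j|du^j|^2\big)$. Its \emph{final error} is
\[
\E:=\lim_{t\to\infty}J(x_t)-\min_\K J\,.
\]
\end{defin}

For $\kappa=0$ and Dirac masses, \eqref{eq:flow} is the conic particle gradient flow of \cite{CB,Chi}. A positive $\kappa$ removes the tip of the cone. Any other constant ratio between the speeds of positions and weights is obtained by rescaling the norm of $H$, which preserves \ref{B1}--\ref{B3} and the TPP. Along the flow,
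\begin{equation}\label{eq:diss}
-\frac{d}{dt}J(x_t)=D_t:=\frac1n\sum_{j=1}^n\big(|\dot c^j|^2+w^j|\dot u^j|^2\big)\,,\qquad \dot M=-\frac4n\sum_{j=1}^n(c^j)^2V(u^j)\,.
\end{equation}
If the initial weights are at most $1$, then \ref{P1} and \eqref{eq:diss} show that the flow exists for all times and that $x_t\in\K_R$.

For $\kappa=0$, the upper bound uses one more assumption, which we always mention explicitly.
\begin{enumerate}[label=\textnormal{(B\arabic*)}]
\setcounter{enumi}{3}
\item\label{B4} For every $V\in H$, the function $V|_\B$ is Morse--Bott.
\end{enumerate}

\begin{thm}[\textit{Dichotomy}]\label{thm:main}
Assume \ref{B1}--\ref{B3}, and consider \eqref{eq:flow} with $0\leq\kappa\leq1/n$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose that $\B$ has the TPP, and that $\kappa>0$ or \ref{B4} holds. Then for every $n$, every problem in $\PP(\Lambda,R)$ with $m$ measurements, and almost every initial datum with weights at most $1$, the curve $x_t$ converges and
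\begin{equation}\label{eq:upper}
\E\leq\Lambda\Big(\frac{\Theta R^2}{n}+\kappa\Big)\,,\qquad\text{and moreover}\qquad \E\leq\Lambda\kappa\ \text{ if } n>m\,.
\end{equation}
\item Suppose that $\B$ does not have the TPP. Then there are $C,n_0>0$ and a forward operator $K$ of finite rank, depending only on $\B$, with the following property. Let $n\geq n_0$, and let the initial pairs $(c^j_0,u^j_0)$ be independent random variables with weights in $[\frac12,1]$. Then there is a fidelity $\F$ such that $(K,\F)\in\PP(1,3)$ and
\begin{equation}\label{eq:lower}
\mathbb P\Big(\E\geq\frac1{C(\log n)^3}\Big)\geq1-\frac1n\,.
\end{equation}
\end{enumerate}
\end{thm}

Part (i) is proved in Section \ref{sec:upper} and part (ii) in Section \ref{sec:lower}.

\begin{rem}\label{rem:main}
We comment on the scope of the theorem.

\medskip
(i) The laws in part (ii) are arbitrary. They may be Dirac masses, so every grid is covered. The fidelity depends on $n$ and on the laws, but not on the sample. Because it depends on $n$, there is no conflict with qualitative convergence results for a fixed problem.

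\medskip
(ii) Part (i) does not need \ref{B2} if one penalizes $\frac1n\sum_jw^j$ in place of $\RR(x)$, as the lifted functional of \cite{ACZ} does. It suffices to replace $\B$ by $\{1\}\times\B\subset\R\oplus H$.

\medskip
(iii) We do not know whether the TPP implies \ref{B4}. Without \ref{B4} and for $\kappa=0$, the proof still gives \eqref{eq:upper} for almost every initial datum whose trajectory converges.

\medskip
(iv) We give no bound on the time needed to reach \eqref{eq:upper}, and do not claim that the exponent $3$ is optimal. Sets of atoms with boundary or of infinite dimension are not treated.
\end{rem}

\subsection{Comparison with the product metric}

The product metric of \cite{ACZ}, with $d_\B$ as above and $\kappa=0$, leads to
\begin{equation}\label{eq:prod}
\dot c^j=-2c^jV(u^j)\,,\qquad\dot u^j=-w^jP_{u^j}V\,.
\end{equation}
For this flow there is no dimension-free rate, even under the TPP. From now on, $C$ denotes constants that depend only on $\B$ and may change from line to line.

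\begin{prop}\label{prop:prod}
Assume \ref{B1}--\ref{B3}. For every $n$ and every law of the initial datum with weights in $[\frac12,1]$, there is a problem in $\PP(1,3)$ with two measurements for which the final error of \eqref{eq:prod} is at least $C^{-1}n^{-8/d}$ with probability at least $\frac12$.
\end{prop}

\begin{proof}
Let $r:=\varepsilon n^{-1/d}$ and $\lambda:=\varepsilon r^2$, with $\varepsilon>0$ small depending only on $\B$. Averaging over $v\in\B$, we find $v$ such that with probability at least $\frac12$ all atoms start at distance at least $3r$ from $v$. With $\rho:=\rho_v$, we then have $\rho(u^j_0)\geq4r^2$ for all $j$. Set
\[
J(x):=\tfrac12M^2+\lambda\big(\rho(x)-r^2M\big)\,,\qquad\text{so that}\qquad V(u)=M+\lambda(\rho(u)-r^2)\,.
\]
A fixed multiple of $J$ belongs to $\PP(1,3)$. We have $\min_\K J=-\lambda^2r^4/2$, while $J\geq0$ if all atoms lie in $\{\rho\geq r^2\}$. It suffices to show that no atom reaches the level $\rho=2r^2$.

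Until this happens, $V(u^j)\geq M+\lambda\rho(u^j)/2$. Since $\rho\geq0$ is bounded in $C^2(\B)$, we also have $|P_u\rho|^2\leq C\rho(u)$, and hence
\begin{equation}\label{eq:prodest}
-\frac d{dt}\rho(u^j)\leq C\lambda w^j\rho(u^j)\leq-C\dot w^j\,.
\end{equation}
For $t\leq1/\lambda$ the ratios $w^j/w^k$ are at most $2e^{4\Theta}$. Thus $\dot w^j\leq-4w^jM\leq-(w^j)^2/C$, and $w^j_t\leq C/(1+t)$. By the first inequality in \eqref{eq:prodest}, on this interval
\[
\rho(u^j_t)\geq4r^2\exp\big(-C\lambda\log(1+1/\lambda)\big)\geq3r^2\,.
\]
By the second, $\rho(u^j)$ decreases afterwards by at most $Cw^j_{1/\lambda}\leq C\lambda<r^2$.
\end{proof}

\section{Global convergence under the two-piece property}\label{sec:upper}

Throughout this section we assume \ref{B1}--\ref{B3} and fix a problem in $\PP(\Lambda,R)$. We first show that equilibria which are not linearly unstable satisfy \eqref{eq:upper}, and then that the others attract a null set.

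\subsection{Stable equilibria}

At an equilibrium of \eqref{eq:flow} we have $c^jV(u^j)=0$ and $P_{u^j}V=0$ for all $j$. Call an atom \emph{live} if $w^j>0$ and \emph{dead} otherwise. Dead atoms only occur for $\kappa=0$, and the differential of $x$ in their variables vanishes. The linearization of \eqref{eq:flow} is therefore block triangular, with the following diagonal blocks:
\begin{equation}\label{eq:blocks}
\begin{aligned}
&\text{minus the Riemannian Hessian of $J_n$ in the variables of the live atoms,}\\
&-2V(u^j)\ \text{ and }\ -\Hess V(u^j)\quad\text{for each dead atom.}
\end{aligned}
\end{equation}
All its eigenvalues are real. We call the equilibrium \emph{unstable} if one of them is positive.

\begin{prop}\label{prop:stable}
Suppose that $\B$ has the TPP. At an equilibrium with $x\in\K_R$ that is not unstable, $J(x)-\min_\K J$ satisfies the bounds in \eqref{eq:upper}.
\end{prop}

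\begin{proof}
First, $V(u^j)\geq0$ for every $j$. Indeed, $V(u^j)=0$ if $c^j\neq0$. For a dead atom the claim follows from \eqref{eq:blocks}, and for a live atom with $c^j=0$ from $\partial^2_{c^j}J_n=\frac2nV(u^j)$. Next, $V(x)=\frac\kappa n\sum_jV(u^j)\leq\Lambda\kappa$. By \ref{P1}, $J$ has a minimizer $x^*\in\K_R$ over $\K$, and convexity gives
\begin{equation}\label{eq:gap}
J(x)-J(x^*)\leq V(x)-V(x^*)\leq\Lambda\kappa+R\,\big(\min_\B V\big)^-\,.
\end{equation}
Varying only the positions of the live atoms, in directions $\xi^j\in T_{u^j}\B$, we obtain
\begin{equation}\label{eq:second}
\frac1n\sum_jw^j\Hess V(u^j)[\xi^j,\xi^j]+\nabla^2J(x)[\zeta,\zeta]\geq0\,,\qquad\zeta:=\frac1n\sum_jw^j\xi^j\,.
\end{equation}

The lightest atom has $w^j\leq R$. If it is dead, then $\Hess V(u^j)\succeq0$. If it is live, we vary it alone in \eqref{eq:second} and get $\Hess V(u^j)\succeq-\frac{\Lambda R}{n}{\rm Id}$. In both cases Lemma \ref{lem:tpp}(i) gives $\min_\B V\geq-\Theta\Lambda R/n$, and \eqref{eq:gap} yields the first bound.

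Now let $n>m$, and suppose that each $\Hess V(u^j)$ is negative in some direction $\xi^j$. Then all atoms are live. The $n$ vectors $w^jK\xi^j\in\R^m$ are linearly dependent, so $\sum_js_jw^jK\xi^j=0$ for some $s\neq0$. For the directions $s_j\xi^j$, the second term in \eqref{eq:second} vanishes and the first is negative, which is impossible. Hence $\Hess V(u^j)\succeq0$ for some $j$. Lemma \ref{lem:tpp}(i) gives $\min_\B V\geq0$, and \eqref{eq:gap} yields the second bound.
\end{proof}

\subsection{Limit sets and avoidance of unstable equilibria}

\begin{lem}\label{lem:limit}
Consider a trajectory with initial weights at most $1$. Then $x_t$ and all $c^j_t$ converge, and so does $u^j_t$ whenever $\lim_tw^j_t>0$. The $\omega$-limit set $\Gamma$ of the trajectory is a compact connected set of equilibria.
\end{lem}

\begin{proof}
In this proof, constants may depend on $n$, on the problem and on the trajectory. Let $J_\infty:=\lim_tJ(x_t)$. The function $J_n$ is analytic near the compact set $\{M\leq R\}\subset\R^n\times\B^n$. Since the weights are bounded, its gradient in the product metric satisfies $|\nabla J_n|^2\leq CD_t$. The \L ojasiewicz inequality \cite{Loj} therefore gives $\vartheta\in(0,1)$ with $(J(x_t)-J_\infty)^\vartheta\leq C\sqrt{D_t}$ for large $t$. As long as $J(x_t)>J_\infty$, \eqref{eq:diss} implies
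\[
\sqrt{D_t}\leq-C\frac d{dt}\big(J(x_t)-J_\infty\big)^{1-\vartheta}\,,
\]
and afterwards $D_t=0$. Hence $\sqrt{D_t}$ is integrable, and so are $|\dot c^j|$, $\sqrt{w^j}|\dot u^j|$, $|\dot x|$ and $|\dot V|$. This proves the convergence statements.

For every $j$ we have $\frac d{dt}V_t(u^j_t)=\dot V_t(u^j_t)-|\dot u^j_t|^2$, so $|\dot u^j|^2$ is integrable. As $\dot u^j$ and $\dot c^j$ are Lipschitz in time, both tend to zero. Thus $\Gamma$ consists of equilibria. It is compact and connected because the trajectory is precompact.
\end{proof}

Since dead atoms may keep drifting, we need a version of strict saddle avoidance for sets of equilibria. It follows from the usual invariant cone argument, which we give in Appendix \ref{app:null}.

\begin{lem}\label{lem:null}
Let $f$ be a smooth vector field on a finite-dimensional manifold $X$, let $\Gamma$ be a compact set of zeros of $f$, and let $\lambda>0$. Suppose that for each $z\in\Gamma$ the map $Df(z)$ has no eigenvalue with real part $\lambda$, and at least one with real part larger than $\lambda$. Then $\Gamma$ has an open neighborhood $O$ such that the points whose forward orbit stays in $O$ form a null set.
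\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}\textnormal{(i)}]
Consider a trajectory that violates \eqref{eq:upper}. By Proposition \ref{prop:stable}, every point of its $\omega$-limit set $\Gamma$ is unstable. We claim that Lemma \ref{lem:null} applies to $\Gamma$.

If $\kappa>0$, or more generally if the trajectory converges, then $\Gamma$ is a point and the claim is clear. Otherwise assume \ref{B4}. By Lemma \ref{lem:limit}, the potential $V$ and the live block in \eqref{eq:blocks} are the same at all points of $\Gamma$. The position of each dead atom stays in one connected component of the critical set of $V|_\B$. On this compact component $V$ is constant and $\Hess V$ has constant rank. Hence the nonzero eigenvalues in \eqref{eq:blocks} are bounded away from zero on $\Gamma$, and every small $\lambda>0$ is admissible.

By compactness of $\Gamma$, the neighborhood $O$ can be taken to be a finite union of members of a fixed countable basis. Thus only countably many sets $O$ occur. Our trajectory stays in one of them from some integer time on. Since the flow maps are local diffeomorphisms, its initial datum lies in a fixed countable union of null sets.
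\end{proof}

\section{Failure without the two-piece property}\label{sec:lower}

In this section we assume \ref{B1}--\ref{B3} and that the TPP fails, and we fix $V_*$ and $U$ as in Lemma \ref{lem:tpp}(ii). We will construct a convex $J$ whose gradient at small mass is a positive multiple of $V_*$. If all atoms lie in $U$ when the mass becomes small, they stay there and never find the region where $V_*$ is negative. The task is to bring \emph{every} atom into $U$ at a cost that is only logarithmic in $n$.

\subsection{Gathering the atoms}

A gradient flow run for a time of order $\log n$ reduces $n$ generic atoms to a bounded number of clusters. This is an elementary case of the volume estimates of \cite{BR}, and we include a proof in Appendix \ref{app:vol}.

\begin{lem}\label{lem:vol}
Let $\rho\in H$ be such that $\rho|_\B$ is a Morse function, and let $N$ be a neighborhood of its local minimizers that is forward invariant under $\phi^\rho$. Then there is $\gamma>0$ such that
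\[
\vol\{u\in\B:\phi^\rho_T(u)\notin N\}\leq e^{-\gamma T}\qquad\text{for all large } T\,.
\]
\end{lem}

The next lemma merges the clusters. Controllability results for ensembles of points, such as those in \cite{AS}, rely on Lie bracket conditions that an arbitrary $\B$ need not satisfy. We use extremality instead.

\begin{lem}[\textit{Synchronization}]\label{lem:sync}
For all $v_1,\dots,v_k\in\B$ there are $W_1,\dots,W_q\in H$ such that $\phi_1^{W_q}\circ\dots\circ\phi_1^{W_1}$ maps every $v_i$ into $U$.
\end{lem}

\begin{proof}
The finite compositions of maps $\phi^W_1$ form a group $G$, which acts diagonally on $\B^k$. A closed $G$-invariant subset of $\B^k$ is also invariant under the flow of $\dot u=-P_uW(t)$ for every continuous curve $W$, since $W$ can be approximated by piecewise constant curves.

Let $\Omega$ be the closure of the orbit of $(v_1,\dots,v_k)$. Choose a point of $\Omega$ with the smallest number of distinct coordinates, and let $\Omega'\subset\Omega$ be the closure of its orbit. Coordinates that agree at the chosen point agree on all of $\Omega'$. Suppose that two coordinates differ at the chosen point, say the first two. By minimality they differ at every point of $\Omega'$. Hence their geodesic distance attains a minimum $\delta>0$ on $\Omega'$, at a point $(u,v,\dots)$.

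Let $\sigma:[0,\delta]\to\B$ be a unit-speed geodesic from $u$ to $v$, and apply the control $W(t):=-\dot\sigma(t)$. The first coordinate follows $\sigma$ and arrives at $v$. The second solves $\dot v(t)=P_{v(t)}\dot\sigma(t)$ with $v(0)=v$. By the choice of $\delta$,
\[
\delta\leq d_\B(v,v(\delta))\leq\int_0^\delta|P_{v(t)}\dot\sigma(t)|\,dt\leq\delta\,.
\]
Equality forces $P_{v(t)}\dot\sigma(t)=\dot\sigma(t)$ for all $t$, and integrating gives $v(\delta)-v=v-u$. Thus $v$ is the midpoint of the two distinct atoms $u$ and $v(\delta)$, which contradicts extremality.

Therefore $\Omega$ contains a point $(u,\dots,u)$. This point can be moved along any smooth path $\sigma$ in $\B$ by the control $-\dot\sigma$. As $\B$ is connected, $\Omega$ meets the open set $U^k$, and so does the orbit.
\end{proof}

\subsection{Encoding a control in a convex functional}

Fix a smooth convex function $h:\R\to\R$ with $h=0$ on $(-\infty,1]$ and $h'=1$ on $[2,\infty)$. Then $(y-2)^+\leq h(y)\leq y^+$. For $D\in H$ and $\theta>0$ we define the \emph{switch}
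\[
S_{D,\theta}(x):=\theta\,h\big(D(x)/\theta\big)\,,\qquad\nabla S_{D,\theta}(x)=h'\big(D(x)/\theta\big)\,D\,.
\]
It is convex, and its Hessian has norm at most $\|h''\|_\infty|D|^2/\theta$. We say that it is \emph{on} if $D(x)\geq2\theta$, in which case its gradient is $D$. We say that it is \emph{off} if $D(x)\leq\theta$, in which case its value and gradient vanish.

\begin{lem}[\textit{Mass as a clock}]\label{lem:clock}
Let $N\subset\B$ be compact, and suppose that $\Psi:=\phi_1^{W_q}\circ\dots\circ\phi_1^{W_1}$ maps $N$ into $U$. There are $b\in(0,1)$ and $C'>0$ such that for every $\mu>0$ there is a function $g_\mu$ with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $g_\mu$ is the sum of $2^{-q-2}V_*$ and of positive multiples of finitely many switches, whose directions lie in ${\rm span}\{e,V_*,W_1,\dots,W_q\}$. Moreover $|\nabla g_\mu|\leq C'$ and $\|\nabla^2g_\mu\|\leq C'/\mu$, and $-M/8\leq g_\mu\leq3M$ on $\K$.
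\item On $\K$ we have $\nabla g_\mu=e$ if $M\geq4\mu$, and all switches are off if $M\leq b\mu$.
\item Let $\kappa\leq b^2\mu$. If the conic AGF of $g_\mu$ starts with mass $4\mu$ and all atoms in $N$, then at some finite time $M<b\mu$ and all atoms lie in $U$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\eta\in(0,\frac14)$ be small, independently of $\mu$ and $n$. Put $W_0:=W_{q+1}:=0$ and $V_{q+2}:=V_*$. For $0\leq i\leq q+1$ let
\[
V_i:=e+\eta W_i\,,\qquad D_i:=2V_i-V_{i+1}\,,\qquad\mu_i:=\mu\exp(-4i/\eta)\,,
\]
and define
\[
g_\mu:=2^{-q-2}V_*+\sum_{i=0}^{q+1}2^{-i-1}S_{D_i,\mu_i}\,,\qquad b:=\frac{\mu_{q+1}}{4\mu}\,.
\]
For small $\eta$ we have $\frac12\leq D_i\leq\frac52$ on $\B$, which gives (i). It also shows that the $i$-th switch is on if $M\geq4\mu_i$ and off if $M\leq\mu_i/4$. The intervals $[\mu_i/4,4\mu_i]$ are disjoint. Since $2^{-i-1}D_i=2^{-i}V_i-2^{-i-1}V_{i+1}$, the gradient telescopes. With $\mu_{-1}:=\infty$, we get for $0\leq i\leq q+1$
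\begin{equation}\label{eq:tel}
\begin{aligned}
\nabla g_\mu&=2^{-i}V_i&&\text{if }\ 4\mu_i\leq M\leq\mu_{i-1}/4\,,\\
\nabla g_\mu&\in{\rm conv}\{2^{-i}V_i,\,2^{-i-1}V_{i+1}\}&&\text{if }\ \mu_i/4\leq M\leq4\mu_i\,.
\end{aligned}
\end{equation}
This gives (ii).

To prove (iii), consider first the range $4\mu_{q+1}\leq M\leq4\mu$. By \eqref{eq:tel} the potential is $\alpha(e+\eta W)$, where $\alpha\in[2^{-q-1},1]$ and $W\in{\rm conv}\{W_0,\dots,W_{q+1}\}$ depend on time. Since $\kappa\leq\eta M$, \eqref{eq:diss} gives $\dot M=-4\alpha M(1+O(\eta))$. Here and below, implied constants depend only on $\B$ and the $W_i$. We may therefore use $s:=\frac\eta4\log(\mu/M)$ as the time variable, and we obtain
\[
\frac{du^j}{ds}=-(1+O(\eta))\,P_{u^j}W\,.
\]
The variable $s$ runs from $O(\eta)$ to $q+1+O(\eta)$, and by \eqref{eq:tel} we have $W=W_i$ for $s\in[i-1+\eta,\,i-\eta]$. By Gr\"onwall's inequality, when $M=4\mu_{q+1}$ each atom is within $O(\eta)$ of the image under $\Psi$ of its starting point. As $\Psi(N)$ is a compact subset of $U$, all atoms then lie in $U$ if $\eta$ is small.

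For $M\leq4\mu_{q+1}$ the potential is a convex combination of $2^{-q-1}e$ and $2^{-q-2}V_*$. The atoms move forward along $\phi^{V_*}$ and so stay in $U$. The potential is bounded below by a positive constant on $U$, so $M$ decreases to $\kappa<b\mu$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:main}\textnormal{(ii)}]
The flow will pass through three stages as its mass decreases. It shakes the atoms slightly, collects them into clusters, and steers the clusters into $U$. Only the second stage takes a time of order $\log n$ relative to the speed of the atoms, and it is run with a potential that is almost zero at its minimum, so that little mass is lost.

\medskip
\noindent\emph{Step 1: Choices depending only on $\B$.}
By compactness there is a finite-dimensional subspace $E\subset H$ with $P_uE=T_u\B$ for all $u\in\B$. Let $v\in\B$. By Sard's theorem, $\rho_v+Y$ is Morse on $\B$ for almost every $Y\in E$. By \ref{B3}, for small $Y$ it has a unique global minimizer, whose basin of attraction contains $v$. Adding a multiple of $e$ and rescaling, we may assume that it has minimum $0$ and is at most $1$ on $\B$.

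We thus find open sets $Q_1,\dots,Q_k$ covering $\B$, and functions $\rho^1,\dots,\rho^k$ of this kind, such that $\overline{Q_i}$ lies in the basin of the global minimizer of $\rho^i$. Convergence to that minimizer is exponential. Hence there are $r,C_0>0$ with
\begin{equation}\label{eq:basin}
\int_0^\infty\rho^i\big(\phi^{\rho^i}_t(u)\big)\,dt\leq C_0\qquad\text{whenever } d_\B(u,Q_i)\leq r\,.
\end{equation}
For each $i$, apply Lemma \ref{lem:sync} to the local minimizers of $\rho^i$. The resulting map sends a small compact neighborhood $N_i$ of these points into $U$, and we take $N_i$ forward invariant under $\phi^{\rho^i}$. Lemmas \ref{lem:vol} and \ref{lem:clock} then apply for each $i$. Let $K$ be the orthogonal projection onto the span of $E$, $e$, $V_*$, the $\rho^i$ and all the controls obtained in this way.

\medskip
\noindent\emph{Step 2: The objective.}
Given the initial laws, choose $i$ with $\frac1n\sum_j\mathbb P(u^j_0\in Q_i)\geq\frac1k$, and drop the index $i$. By Hoeffding's inequality, with probability at least $1-\exp(-n/(2k^2))$,
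\begin{equation}\label{eq:fraction}
\text{at least } n/(2k)\text{ atoms start in } Q\,.
\end{equation}
With $\gamma$ from Lemma \ref{lem:vol}, set
\[
T:=\frac{3\log n}{\gamma}\,,\qquad\lambda:=\frac1T\,,\qquad a:=\frac{\exp(-32-4C_0)}{800k}\,,\qquad\mu:=\frac{a\lambda}{16}\,.
\]
For large $n$ we have $\lambda\leq1$ and $\kappa\leq1/n\leq b^2\mu$. Shrinking $r$, we may assume that $|Z(u)|\leq\frac12$ on $\B$ for all $Z$ in the ball $E_r:=\{Z\in E:|Z|\leq r\}$. For $Z\in E_r$ define the convex function
\begin{equation}\label{eq:J}
J:=\lambda g_\mu+S_{\rho+\lambda e,\,8\mu}+S_{2e-\rho,\,1/48}+S_{e+Z,\,1/16}+10\,S_{e,1}\,.
\end{equation}
Since $0\leq\rho\leq1$ on $\B$, the terms behave as follows on $\K$:
\[
\begin{array}{c|c|c}
\text{switch}&\text{on if}&\text{off if}\\\hline
S_{e+Z,\,1/16}&M\geq1/4&M\leq1/24\\
S_{2e-\rho,\,1/48}&M\geq1/24&M\leq1/96\\
S_{\rho+\lambda e,\,8\mu}&M\geq a&M\leq4\mu
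\end{array}
\]
The last term in \eqref{eq:J} is off for $M\leq1$, and only serves to ensure \ref{P1}. Indeed,
\begin{equation}\label{eq:coercive}
J\leq9\ \text{ on }\K_1\,,\qquad J\geq-M/8+10(M-2)\geq9.5\ \text{ on }\K\setminus\K_3\,.
\end{equation}
Moreover $|\nabla J|\leq C$ and $\|\nabla^2J\|\leq CT$.

\medskip
\noindent\emph{Step 3: Shaking.}
Fix an initial datum. Its mass lies in $[\frac12,1]$. While $\frac1{24}\leq M\leq1$, the potential is
\begin{equation}\label{eq:shake}
(2+2\lambda)\,e+\omega\,(e+Z)\,,\qquad\omega:=h'\big(16\,(e+Z)(x)\big)\in[0,1]\,.
\end{equation}
It takes values in $[2,6]$ on $\B$. By \eqref{eq:diss}, the mass reaches $\frac1{24}$ at a time $t_1\leq1$, and
\begin{equation}\label{eq:t1}
\tfrac14\exp(-24)\leq(c^j_{t_1})^2\leq1\,,\qquad u^j_{t_1}=\phi_1^{\tau(Z)Z}(u^j_0)\,,\qquad\tau(Z):=\int_0^{t_1}\omega\,dt\,.
\end{equation}
Since $\omega=1$ while $M\geq\frac14$, we have $\tau_0\leq\tau\leq1$ with $\tau_0:=(\log2)/24$.

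We claim that $\tau$ is $C$-Lipschitz on $E_r$. Consider the system \eqref{eq:flow} driven by \eqref{eq:shake} on all of $[0,1]$. It agrees with the flow up to $t_1$ and has $\omega=0$ afterwards, so $\tau=\int_0^1\omega\,dt$ for this system. Its right-hand side and $\omega$ are Lipschitz in $Z$, and in the state for the distance $\max_j(|c^j-\tilde c^j|+|u^j-\tilde u^j|)$. The constants do not depend on $n$, because $x$ is an average. Gr\"onwall's inequality proves the claim.

Shrinking $r$ again, we obtain $|\tau(Z)Z-\tau(Z')Z'|\geq\frac{\tau_0}2|Z-Z'|$ on $E_r$. So if $Z$ is uniformly distributed in $E_r$, then $\tau(Z)Z$ takes values in $E_r$ and has density at most $C$. The map $E\ni Y\mapsto\phi_1^Y(u)$ has the surjective differential $-P_u|_E$ at $Y=0$. For small $r$ it is therefore a submersion on $E_r$, uniformly in $u\in\B$. It follows that each $u^j_{t_1}$ has density at most $C$ on $\B$. By Lemma \ref{lem:vol} and a union bound,
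\begin{equation}\label{eq:generic}
\phi^\rho_T(u^j_{t_1})\in N\qquad\text{for all } j\,,
\end{equation}
except for a set of $Z$ of probability at most $Cn\exp(-\gamma T)=Cn^{-2}$.

This holds for every initial datum. By Fubini's theorem we can fix $Z\in E_r$ such that, for large $n$, the random initial datum satisfies both \eqref{eq:fraction} and \eqref{eq:generic} with probability at least $1-\frac1{2n}$. Call such an initial datum \emph{good}.

\medskip
\noindent\emph{Step 4: Clustering.}
Consider a good initial datum. While $4\mu\leq M\leq\frac1{24}$, the potential has the form $\alpha_te+\beta_t\rho$ with $\alpha_t\geq\lambda$ and $\beta_t\geq0$. Here we use that $S_{\rho+\lambda e,8\mu}$ is on whenever $S_{2e-\rho,1/48}$ is not off, because $a\leq\frac1{96}$. So the mass decreases and reaches $4\mu$ at a finite time $t_3$. Put $A_t:=\int_{t_1}^t\alpha$ and $s_t:=\int_{t_1}^t\beta$. For $t\in[t_1,t_3]$,
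\begin{equation}\label{eq:cluster}
u^j_t=\phi^\rho_{s_t}(u^j_{t_1})\,,\qquad(c^j_t)^2=(c^j_{t_1})^2\exp\Big(-4A_t-4\int_0^{s_t}\rho\big(\phi^\rho_s(u^j_{t_1})\big)\,ds\Big)\,.
\end{equation}
We show that $s_{t_3}\geq T$. Let $t_2$ be the last time in $[t_1,t_3]$ at which $(2e-\rho)(x_t)\geq\frac1{48}$. Then $M_{t_2}\geq\frac1{96}$, and \eqref{eq:cluster} gives
\[
\exp(-4A_{t_2})\geq M_{t_2}-\kappa\geq\tfrac1{100}\,.
\]
After $t_2$ the switch $S_{2e-\rho,1/48}$ is off, so $\alpha_t\leq2\lambda$. Hence $A_t\leq A_{t_2}+2$ for $t_2\leq t\leq\min\{t_2+T,t_3\}$. By \eqref{eq:t1}, an atom that starts in $Q$ is within distance $r$ of $Q$ at time $t_1$. Combining \eqref{eq:basin}, \eqref{eq:fraction}, \eqref{eq:t1} and \eqref{eq:cluster}, we get for these $t$
\[
M_t\geq\frac1{2k}\cdot\frac{\exp(-24)}{4}\cdot\frac{\exp(-8)}{100}\cdot\exp(-4C_0)=a>4\mu\,.
\]
Therefore $t_3>t_2+T$, and $\beta_t=1$ on $[t_2,t_2+T]$. Thus $s_{t_3}\geq T$. By \eqref{eq:generic} and the forward invariance of $N$, all atoms lie in $N$ at time $t_3$.

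\medskip
\noindent\emph{Step 5: Steering.}
For $M\leq4\mu$ only the first term of \eqref{eq:J} is active, and the factor $\lambda$ merely rescales time. By Lemma \ref{lem:clock}(iii), the flow from a good initial datum enters the open set
\[
\mathcal T:=\{(\mathbf c,\mathbf u):\ M<b\mu\,,\ u^j\in U\text{ for all } j\}\,.
\]
On $\K_{b\mu}$ all switches are off, so $J(x)=\lambda2^{-q-2}V_*(x)$ there. By \eqref{eq:trap},
\begin{equation}\label{eq:final}
J_n\geq0\ \text{ on }\mathcal T\,,\qquad\min_\K J\leq\lambda2^{-q-2}\,b\mu\min_\B V_*\leq-\frac1{CT^2}\,.
\end{equation}

\medskip
\noindent\emph{Step 6: Analyticity and normalization.}
Let $J^\varepsilon$ be obtained from $J$ by replacing $h$ with its convolution with a Gaussian of variance $\varepsilon$. Then $J^\varepsilon$ is a convex real-analytic function of $Kx$, and its gradient and Hessian obey the same bounds as those of $J$. As $\varepsilon\to0$ with $n$ fixed, $J^\varepsilon\to J$ and $\nabla J^\varepsilon\to\nabla J$ uniformly.

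For small $\varepsilon$ and $x\in\K_{b\mu}$, by \eqref{eq:trap} the potential $V=\nabla J^\varepsilon(x)$ is positive on $\overline U$ and satisfies $\langle P_uV,P_uV_*\rangle>0$ on $\partial U$. Hence $\mathcal T$ is forward invariant for the flow of $J^\varepsilon$. By continuous dependence, this flow takes each good initial datum into $\mathcal T$ once $\varepsilon$ is small enough. We can thus fix $\varepsilon$ so that it enters $\mathcal T$ with probability at least $1-\frac1n$. Taking $\varepsilon$ small, we also ensure by \eqref{eq:final} that its final error is then at least $1/(CT^2)$, and by \eqref{eq:coercive} that $J^\varepsilon$ satisfies \ref{P1} with $R=3$.

Finally, $J^\varepsilon/(CT)$ defines a problem in $\PP(1,3)$, cf.\ Remark \ref{rem:trunc}. Its flow is a time change of the flow of $J^\varepsilon$, and its final error is at least $1/(CT^3)$ on the same event. This is \eqref{eq:lower}.
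\end{proof}

\section{Examples}\label{sec:examples}

We begin with two necessary conditions and a sufficient one, and then apply them to concrete regularizers.

\medskip
\noindent\textbf{Dimension of the span.} If $\B$ has the TPP, then
\begin{equation}\label{eq:kuiper}
\dim{\rm span}\,\B\leq\binom{d+2}{2}\,.
\end{equation}
This is Kuiper's bound \cite{Kui,CR}. To see it here, suppose that $V|_\B$ vanishes to second order at a point. Lemma \ref{lem:tpp}(i), applied to $\pm V$, shows that $V=0$ on $\B$. So a linear function on $\B$ is determined by its $2$-jet at one point. Consequently, \emph{under \ref{B1}--\ref{B3}, the lower bound \eqref{eq:lower} holds whenever the atoms span an infinite-dimensional space.}

\medskip
\noindent\textbf{Dual certificates.} If some $V\geq0$ vanishes on $\B$ at finitely many points, and at more than one, then the TPP fails. Such certificates are the usual tool for proving that the atoms of a sparse signal are identifiable. Identifiability in this sense thus excludes the first alternative of Theorem \ref{thm:main}.

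\medskip
\noindent\textbf{Taut manifolds.} A closed connected submanifold of a Euclidean sphere is \emph{taut} if every linear Morse function on it is perfect over $\mathbb Z_2$. Taut manifolds have the TPP \cite{CR}, and by Ozawa's theorem \cite{Oza} all linear functions on them are Morse--Bott; see the survey \cite{Cec}. They therefore satisfy \ref{B3} and \ref{B4}, and Theorem \ref{thm:main}(i) applies to analytic taut manifolds with $\kappa=0$.

\subsection{Matrix regularizers}

Orbits of isotropy representations of symmetric spaces are taut \cite{BS,TK}. They include the real symmetric or Hermitian matrices with a prescribed spectrum, the Stiefel manifolds and $SO(p)$. For all these sets of atoms, $m+1$ atoms suffice for the conic AGF to converge to an exact minimizer from almost every initial datum. For example, take the spectral norm on $\R^{p\times k}$ with $k<p$. Its atoms form a Stiefel manifold, and Remark \ref{rem:main}(ii) shows that the flow solves the full problem \eqref{eq:P}.

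For the trace on positive semidefinite $p\times p$ matrices, the atoms are the rank-one projections. This is the Burer--Monteiro setting, where conclusions of this kind are known \cite{BM,BVB,MMMO}. With the norm $|x|^2:=\|x\|_F^2+({\rm tr}\,x)^2$ we have $\Theta=1$ for every $p$. This example also shows that the order $1/n$ in \eqref{eq:upper} cannot be improved uniformly in the dimension. For $p=2n$, the objective $J(x)=\frac12|x-{\rm Id}/p|^2$ belongs to $\PP(\Lambda,3)$ with an absolute constant $\Lambda$. Its minimum is $0$, while $J\geq1/(8n)$ on matrices of rank at most $n$.

\subsection{Total variation regularization in the space of measures}

Let $\B=\{\delta_\theta:\theta\in\mathbb T^d\}$, and let the norm of $H$ be given by a periodized Gaussian kernel. Then $\B$ lies on a sphere and its metric is a multiple of the flat one, so \ref{B1}--\ref{B3} hold. Its span is infinite-dimensional. Hence \eqref{eq:lower} holds for the conic particle gradient flow in every dimension, and for every fixed ratio of the two step sizes.

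On the circle, the clustering mechanism can be realized by an explicit least-squares problem, with the exponent $2$ in place of $3$.

\begin{prop}\label{prop:blasso}
Consider \eqref{eq:flow} with $\kappa=0$ for Dirac masses on $\R/2\pi\mathbb Z$, with the metric $d\theta^2$. For every $n$ and every initial datum with weights at most $1$, there is a problem
\[
\min_{x\geq0}\ \tfrac12|Kx-y|^2+\|x\|_{TV}\,,\qquad y\in\R^3\,,
\]
for which $\E\geq\big(3200\log^2(4n)\big)^{-1}$. The three measurements are trigonometric polynomials of degree at most $2$ with coefficients bounded independently of $n$, and all minimizers have mass at most $5$.
\end{prop}

\begin{proof}
After a rotation, all atoms start at distance at least $\pi/n$ from $\theta=\pi$, so $|\tan(\theta^j_0/2)|\leq n$. Let $\varepsilon:=1/(20\log(4n))$, $\rho:=1-\cos\theta$, and $y_i:=\int\rho^i\,dx$ for $i=1,2$. Define
\[
J(x):=\tfrac12(1+y_1)^2+\tfrac\varepsilon2(M-4)^2+\tfrac\varepsilon2s^2\,,\qquad s:=M-2-y_2/\varepsilon\,.
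\]
Up to an additive constant, $\varepsilon J$ has the required form, with $Kx=(\sqrt\varepsilon\,y_1,\ \varepsilon M,\ \varepsilon M-y_2)$ and $y=(-\sqrt\varepsilon,\ 4\varepsilon+1/\varepsilon,\ 2\varepsilon)$. The potential of $J$ is
\[
V=(1+y_1)\rho-s\rho^2+\varepsilon(M-4+s)\,,
\]
and therefore
\[
V(x)=(1+y_1)y_1+\varepsilon s(s+2)+\varepsilon M(M-4)\geq\varepsilon(M^2-4M-1)\,.
\]
At a minimizer $V(x)=0$, so $M\leq5$. Along the flow, $\dot M=-4V(x)\leq4\varepsilon(1+4M-M^2)\leq20\varepsilon$. Hence $M\leq2$ and $s\leq0$ up to time $t_1:=\log(4n)$, while $M\leq5$ and $s\leq3$ at all times.

Each atom solves $\dot\theta=-(1+y_1-2s\rho)\sin\theta$. Up to $t_1$ the bracket is at least $1$, so $|\tan(\theta^j_{t_1}/2)|\leq\frac14$ and $\rho(\theta^j_{t_1})<\frac16$. The bracket is always positive on $\{\rho<\frac16\}$, so the atoms remain in this set.

The potential at $3\delta_0$ is $\rho-\rho^2$, which is non-negative on $\{\rho<\frac16\}$ and vanishes at $0$. By convexity, $J(x_t)\geq J(3\delta_0)$ for $t\geq t_1$. On the other hand,
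\[
J(3\delta_0+\eta\delta_\pi)-J(3\delta_0)=-2\eta+\frac{\eta^2}2\Big(4+\varepsilon+\frac{(4-\varepsilon)^2}{\varepsilon}\Big)\leq-2\eta+\frac{8\eta^2}\varepsilon\,,
\]
and the right-hand side equals $-\varepsilon/8$ for $\eta=\varepsilon/8$. The final error for $\varepsilon J$ is thus at least $\varepsilon^2/8$.
\end{proof}

\subsection{Further examples}

\noindent\textbf{Splines.} Let $\RR(x)=\|Lx\|_{TV}$, where $L$ is an invertible elliptic operator with constant coefficients on $\mathbb T^d$. The atoms $L^{-1}\delta_\theta$ are a linear copy of those in the previous subsection, so \eqref{eq:lower} holds.

\medskip
\noindent\textbf{Symmetric tensors and polynomial networks.} Let $\B=\{v^{\otimes2k}:v\in\mathbb S^d\}$. This corresponds to two-layer networks with activation $t\mapsto t^{2k}$ and non-negative output weights. The atoms lie on a sphere and span a space of dimension $\binom{d+2k}{2k}$. For $k=1$ they are the rank-one projections, and \eqref{eq:upper} holds. For every $k\geq2$ they violate \eqref{eq:kuiper}, and \eqref{eq:lower} holds.

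\appendix
\section{Appendix}

In this appendix, constants may depend on the data of the lemma being proved.

\subsection{Proof of Lemma \ref{lem:null}}\label{app:null}

Embed $X$ in a Euclidean space, and extend $f$ to a tubular neighborhood by composing it with the nearest-point projection. For $z\in\Gamma$, the matrix $A_z:=Df(z)$ then has range in $T_zX$ and only acquires additional zero eigenvalues.

Since $A_z-\lambda$ is hyperbolic, there is a symmetric matrix $Q$ with
\[
Q(A_z-\lambda)+(A_z-\lambda)^\top Q\succ0\,.
\]
This condition is open in $z$ and convex in $Q$. A partition of unity therefore gives a smooth field $Q(z)$ near $\Gamma$ that satisfies it at every $z\in\Gamma$. Let $\xi\neq0$ belong to the spectral subspace of $A_z$ for real parts larger than $\lambda$, so that $\xi\in T_zX$. The quadratic form $Q(z)$ increases strictly along $\exp(t(A_z-\lambda))\xi$ and tends to $0$ as $t\to-\infty$. Hence $\langle Q(z)\xi,\xi\rangle>0$. By continuity, $Q(z)$ is positive on some tangent vector for all $z\in X$ near $\Gamma$.

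For two orbits $z_t,z'_t$, put $\delta:=z'-z$ and $q:=\langle Q(z)\delta,\delta\rangle$. Then
\[
\dot q=2\langle Q(z)\delta,f(z')-f(z)\rangle+\langle DQ(z)[f(z)]\delta,\delta\rangle\,.
\]
As $f$ vanishes on the compact set $\Gamma$, there are $a,r>0$ and a relatively compact neighborhood $O$ of $\Gamma$ such that
\begin{equation}\label{eq:cone}
\dot q\geq2\lambda q+a|\delta|^2\qquad\text{if } z,z'\in O\text{ and }|\delta|\leq r\,.
\end{equation}
Keeping $r$ fixed, shrink $O$ until $|f|$ is so small on $O$ that $|\dot q|<ar^2$ under the same conditions.

Let $\Sigma$ be the Borel set of points whose forward orbit stays in $O$. Suppose that $z,z'\in\Sigma$ satisfy $|\delta|<r$ and $q>0$. By \eqref{eq:cone}, $q$ grows exponentially until $|\delta|=r$. At that time $\dot q\geq ar^2$, a contradiction. So for every $z\in\Sigma$, the set $\Sigma$ misses the open cone $\{z':\langle Q(z)(z'-z),z'-z\rangle>0\}$ near $z$. This cone contains a tangent direction of $X$, so $z$ is not a density point of $\Sigma$ in $X$. By Lebesgue's density theorem, $\Sigma$ is null.\qed

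\subsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}

Let $p$ be a critical point of $\rho$ that is not a local minimizer. In suitable coordinates, the linearization of the flow at $p$ is ${\rm diag}(a_1,\dots,a_d)$, with all $a_i\neq0$ and $a_1>0$. Let $q(\delta):=\sum_i{\rm sign}(a_i)\delta_i^2$. There is $b>0$ such that the difference $\delta$ of two orbits in a small coordinate ball $B_p$ satisfies $\frac d{dt}q(\delta)\geq2b|\delta|^2\geq2bq(\delta)$. Hence two points on a line parallel to the first axis that both stay in $B_p$ for a time $s$ are at distance at most $C\exp(-bs)$. By Fubini's theorem,
\begin{equation}\label{eq:local}
\vol\{u:\phi^\rho_t(u)\in B_p\text{ for all } t\in[0,s]\}\leq C\exp(-bs)\,.
\end{equation}
We take the balls closed and pairwise disjoint, each containing no other critical point, and use the same $b$ for all of them.

Suppose that $\phi^\rho_T(u)\notin N$. Then the orbit avoids $N$ on $[0,T]$. A \emph{visit} starts when the orbit enters the concentric ball $\frac12B_p$ for some $p$, and ends when it leaves $B_p$ or at time $T$. Each completed visit lowers $\rho$ by a fixed amount, so the number $\ell$ of visits is bounded. Outside the visits $|P_u\rho|$ is bounded from below, so the total time spent there is bounded. Writing the visits as $[t_i,t_i+s_i]$ and setting $t_{\ell+1}:=T$, we have $t_1\leq C$ and $t_{i+1}\leq t_i+s_i+C$.

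Let $L$ bound the absolute value of the divergence of the vector field, and put $A:=(L+1)/b$. Suppose that $s_i<A(t_i+1)+\gamma'T+1$ for all $i$. Iterating gives $T\leq C_1(1+\gamma'T)$, with $C_1$ independent of $\gamma'$ and $T$. This is false for $\gamma':=1/(2C_1)$ and $T>2C_1$. Hence $s_i\geq A(t_i+1)+\gamma'T+1$ for some $i$. With $k:=\lceil t_i\rceil$, the orbit then stays in one ball $B_p$ during $[k,\,k+Ak+\gamma'T]$.

The map $\phi^\rho_{-k}$ expands volume by at most $\exp(Lk)$. By \eqref{eq:local}, the set of all such $u$ has volume at most
\[
C\sum_{k\geq0}\exp\big(Lk-b(Ak+\gamma'T)\big)\leq C\exp(-b\gamma'T)\,.
\]
The lemma follows with $\gamma:=b\gamma'/2$.\qed

\end{document}
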